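# The Implicit Bias of Matrix Factorization Is EXP-Hard: Unconditional Lower Bounds via Discrepant Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on an over-parameterized factorization $X=UU^\top$, started near the origin, selects one of the many matrices that fit a set of linear measurements. For commuting measurements the selected matrix minimizes the nuclear norm. Describing it for general measurements is a basic open problem in the theory of implicit bias. We show that no efficient description exists. Predicting one entry of the selected $n\times n$ matrix, promised to be $\pm1$, is EXP-hard, and for some $c>0$ no deterministic algorithm does it in time $O(2^{cn})$. This lower bound needs *no complexity assumption*. It holds for $O(n)$ sparse measurements with entries from a fixed finite set, at every width and for almost every direction of initialization, even though the limit is a rank-one matrix of zero loss. Unless PSPACE = EXP, the limit also cannot be located by any concisely described semialgebraic regularizer, even a nonconvex one that depends on the data. The proof uses *discrepant learning rates* to make information flow one way inside a gradient system, and then shows how the flow can create and reverse that discrepancy by itself.

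## 1 Introduction

A model with more parameters than data has many solutions of zero loss, and the training algorithm decides which one is returned. This preference, the *implicit bias*, has been identified in several problems. It is the maximum margin in logistic regression [1], and the $\ell_1$ norm for Hadamard parameterizations with small initialization [2]. Each such result replaces the dynamics by a problem that can be solved without running them.

We ask whether such a replacement exists for the standard test problem of the area. Given symmetric matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$ and labels $y\in\mathbb R^m$, one runs gradient flow from a small initialization on

$$f(U)=\frac12\sum_{i=1}^m\big(\langle A_i,UU^\top\rangle-y_i\big)^2,\qquad U\in\mathbb R^{n\times k}. \tag{1}$$

**Implicit bias of matrix factorization.** Gunasekar et al. [3] conjectured that the limit has minimum nuclear norm, and proved this for commuting measurements. Under restricted isometry conditions, small initialization recovers a planted low-rank matrix [4, 5]. In general the conjecture is false [6], and for asymmetric factorizations all norms can diverge [7]. Li, Luo and Lyu [6] relate the flow to a greedy low-rank procedure, but each step of that procedure is again a nonconvex gradient flow.

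Vardi's survey [8] records that no explicit regularizer is known for this problem. For a ReLU neuron, Vardi and Shamir [9] rule out regularizers that depend on the parameters alone. They suggest looking instead for approximate regularizers, or for ones that depend on the data in a simple way. The counterexamples in [6, 7] leave both possibilities open for (1).

**Complexity of gradient dynamics.** The closest hardness result is due to Chatziafratis, Roughgarden and Wang [10]. They show that predicting online gradient descent on a cyclically ordered data set is PSPACE-hard, using the data order and a nonsmooth loss to execute gates. Other work treats the complexity of finding some stationary point [11] or of minimizing the empirical risk [12]. General polynomial differential equations simulate Turing machines efficiently [13, 14], but those constructions are not gradient systems.

PSPACE-hardness would not close our question. It excludes a polynomial-time description only if P ≠ PSPACE, and it says nothing against descriptions that can be evaluated in polynomial space. Going further calls for a flow that maintains and reuses exponentially many bits.

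**Overview of the method and contributions.** We show that (1) can carry out any exponential-time computation. The result has three features (see also Table 1).

- *Unconditional.* No deterministic algorithm predicts the limit in time $O(2^{cn})$.
- *Beyond variational principles.* Unless PSPACE = EXP, no polynomial-space procedure predicts it. This covers global minimization of data-dependent semialgebraic regularizers, even when a constant error is allowed.
- *Simple instances.* Each measurement has at most six nonzero entries, from a fixed finite set. The flow uses one learning rate, and its limit has rank one and bounded norm.

**Table 1: Obstructions to describing gradient methods.**

| Work | Model | What is excluded | Assumption |
|---|---|---|---|
| [6], [7] | matrix factorization | the nuclear norm; all norms | none |
| [9] | one ReLU neuron | data-independent regularizers | none |
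| [10] | online gradient descent | prediction in polynomial time | P ≠ PSPACE |
| This paper | matrix factorization | prediction in time $O(2^{cn})$ | none |
| This paper | matrix factorization | prediction in polynomial space | PSPACE ≠ EXP |

The construction rests on an idea of You, Zhu, Qu and Ma [15]. When two blocks of variables can explain the same residual, the ratio of their learning rates decides how it is divided between them. They use a moderate ratio to separate a low-rank signal from sparse corruption. We use an extreme ratio, so that one block absorbs the whole residual and thereby *copies* a function of the other.

## 2 Main Results and Constructions

### 2.1 A Prediction Problem for Over-Parameterized Factorization

Fix a direction $U_0$ and consider

$$\dot U=-\nabla f(U),\qquad U(0)=\gamma U_0 .$$

As in [3, 15], the implicit bias is the double limit

$$X_\infty(\gamma)=\lim_{t\to\infty}U(t)U(t)^\top,\qquad \widehat X=\lim_{\gamma\to0}X_\infty(\gamma).$$

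The *prediction problem* takes rational data $(A_1,\dots,A_m,y)$ as input. It is promised that $\widehat X$ exists, that it is the same for every width $k$ and every $U_0$ with nonzero first row, and that $\widehat X_{12}\in\{-1,1\}$. The task is to output $\widehat X_{12}$. Any description that determines $\widehat X$ to entrywise error below $1$ solves this problem.

### 2.2 Assignments via Discrepant Learning Rates

A program needs assignments $b\leftarrow\Phi(a)$ that leave $a$ unchanged. A gradient field has a symmetric Jacobian, so a variable that acts on another is also acted on. Discrepant learning rates remove this obstacle.

**Observation.** *Run gradient flow on $\frac12(b-a)^2$ with rate $1$ for $a$ and rate $\alpha$ for $b$. Then $\alpha a+b$ is conserved, so both variables converge to $(\alpha a(0)+b(0))/(\alpha+1)$. For large $\alpha$ this is the assignment $b\leftarrow a$.*

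Training a variable with rate $\varepsilon^{-2}$ is the same as storing it at scale $\varepsilon$ and training it with rate one [15, Appendix A]. Thus the loss $\frac12\|b-\varepsilon\Phi(a)\|^2$ writes a small copy of $\Phi(a)$ into $b$ and barely disturbs $a$.

### 2.3 Reversing and Generating the Discrepancy

**Reversal.** Fixed rates only move information from slow variables to fast ones, whereas a loop must also move it back. We store information in the *direction* of a vector. The loss $(\|b\|^2-1)^2$ inflates a small copy to unit length without turning it. The fast block then becomes a slow one and can be the source of the next assignment. A still slower clock variable switches these losses on and off $2^p$ times through a Chebyshev polynomial.

**Generation.** A tape of length $2^p$ occupies that many digits of a real number, so $\varepsilon$ must be doubly exponentially small. Such a number cannot be written in the input. The flow produces it by repeated squaring. Every intermediate value of the computation gets its own fast variable, which absorbs the residual of one quadratic measurement, as the corruption variables do in [15].

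Several ingredients are classical. Alternating two registers under a clock is due to Branicky [16], and encoding a tape in a Cantor set follows [17, 18]. Amplifying a weak bias in a bistable potential appears in [19]. Encodings of arithmetic circuits by matrix constraints appear in [20]. Our contribution is to realize the whole computation, at exponential precision, within the gradient flow of (1).

### 2.4 Extension to Asymmetric Factorization and Gradient Descent

The same instances have the same limit for the factorization $X=UV^\top$. They also have the same limit for gradient descent with vanishing step size. Both statements are part of Theorem 1.

## 3 Hardness Analysis of Gradient Flow Dynamics

A *machine* is a deterministic one-tape Turing machine with alphabet $\{-1,1\}$, blank symbol $-1$ and a non-halting initial state. Constants in $O(\cdot)$ may depend on the machine.

**Theorem 1.** *Fix a machine. Given a word $\mathsf w$ and an integer $p\ge|\mathsf w|$, one can compute in time $\mathrm{poly}(p)$ an instance of (1) with $n,m=O(p)$ and $y=(1,0,\dots,0)$. Each $A_i$ has at most six nonzero entries, all in $\frac1{64}\mathbb Z\cap[-2,2]$.*

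*Suppose the machine halts on $\mathsf w$ within $2^p$ steps. Let $\sigma=1$ if it accepts and $\sigma=-1$ otherwise. Then there is a matrix $\widehat X\succeq0$ with*

$$\operatorname{rank}\widehat X=1,\qquad \operatorname{tr}\widehat X\le4,\qquad \widehat X_{12}=\sigma,$$

*for which the following hold.*

1. *Let $k\ge1$ and let $U_0\in\mathbb R^{n\times k}$ have a nonzero first row. For all sufficiently small $\gamma>0$, the matrix $X_\infty(\gamma)$ exists and fits all measurements. Moreover $X_\infty(\gamma)\to\widehat X$ as $\gamma\to0$.*
2. *The same holds for $X=UV^\top$ initialized at $\gamma(U_0,V_0)$, provided $U_0+V_0$ has a nonzero first row.*
3. *In both cases, for each sufficiently small $\gamma$, gradient descent with a sufficiently small step converges to zero loss. The matrix it returns tends to $X_\infty(\gamma)$ as the step tends to zero.*

**Corollary 2.** *The prediction problem is EXP-hard under polynomial-time many-one reductions. Moreover:*

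- *(a) There is $c>0$ such that no deterministic algorithm solves it in time $O(2^{cn})$, even on the instances of Theorem 1.*
- *(b) Unless PSPACE = EXP, no algorithm solves it in polynomial space.*
- *(c) Suppose a polynomial-time procedure maps the data to a first-order formula over the reals, with bounded degree and a bounded number of quantifier blocks. Suppose that on every promised instance this formula defines a nonempty set of matrices, all at entrywise distance less than $1$ from $\widehat X$. Then PSPACE = EXP.*

The proofs are in Appendices A and B. We comment on the scope of the statements.

- *Regularizers.* Part (c) applies to the set of interpolants that minimize a regularizer $R(X;A,y)$ defined by such a formula. Examples are the rank, the nuclear norm, and their combinations with data-dependent weights. It does not exclude necessary conditions that leave $\widehat X_{12}$ undetermined.
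- *Precision.* Part (b) applies to every uniform numerical scheme that stores polynomially many bits, however many iterations it takes.
- *Source of hardness.* Fitting the data is not the difficulty. The instances have explicit rank-one interpolants of both signs, and the hard part is knowing which sign the flow selects.
- *Limitations.* This is a worst-case result, consistent with the recovery guarantees of [4, 5]. The thresholds on $\gamma$ and on the step size depend on the instance and are not quantified. We do not claim a matching upper bound.

## 4 Conclusion

The implicit bias of matrix factorization has no efficient description that is valid for all measurements. The ratio of learning rates, which serves as a regularization weight in [15], can also direct the flow of information in a gradient system. Plain matrix factorization can generate such ratios internally and use them to run an exponential-time computation. An efficient theory of its implicit bias must therefore restrict the measurements or settle for partial information about the limit. It remains open whether prediction becomes easy after a small random perturbation of the data.

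## Appendix A. Proof of Theorem 1

Norms are Euclidean for vectors and spectral for linear maps. A *circuit* is a straight-line program with operations $+,-,\times$ and the constant $\frac12$. Its size counts inputs and gates. The following definition connects the two halves of the construction.

**Definition.** Let $P:\mathbb R^d\to\mathbb R^l$ be polynomial, let $F=\frac12\|P\|^2$, and let $\Lambda\ge2$. A *perturbed trajectory* is an absolutely continuous curve $v:[0,T]\to\mathbb R^d$ with

$$\|v(0)\|+\int_0^T\|\dot v+\nabla F(v)\|\,dt\le1/\Lambda .$$

We call $P$ *$\Lambda$-stable with terminal set $\Omega$* if:

- **(S1)** $\|P(v)\|\le\Lambda$ and $\|DP(v)\|\le\Lambda$ whenever $\|v\|\le3$.
- **(S2)** $\|\nabla F\|\ge\|P\|/\Lambda$ on $\Omega$.
- **(S3)** Every perturbed trajectory satisfies $\|v(t)\|\le2$. For $t\ge1$, the ball of radius $1/\Lambda$ about $v(t)$ lies in $\Omega$.

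**Proof of Theorem 1.** Lemma 1 turns the computation into a stable system $P$. Lemma 2 turns $P$ into an instance of the stated form with $A_1=e_1e_1^\top$. At width one, the trajectory with $e^{-2t}u(t)\to e_1$ as $t\to-\infty$ converges as $t\to\infty$ to a point $\hat u$ with

$$f(\hat u)=0,\qquad \hat u_1=1,\qquad \hat u_2=\sigma,\qquad \|\hat u\|^2\le4.$$

This trajectory exists and is unique by Lemma 3. Put $\widehat X=\hat u\hat u^\top$.

At width $k$, the field $-\nabla f(U)$ is $2e_1e_1^\top U$ plus a homogeneous cubic. Let $q$ be the unit vector along the first row of $U_0$. The subspace $\{uq^\top\}$ is invariant, and on it $u$ follows the width-one flow. By Lemma 3, after a time shift the trajectory from $\gamma U_0$ converges at each fixed time to $u(t)q^\top$ as $\gamma\to0$. For small $\gamma$ it therefore enters any prescribed neighborhood of $\hat uq^\top$. Lemma 4 gives part 1.

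For $X=UV^\top$, the linear part of the field is $(U,V)\mapsto(e_1e_1^\top V,\,e_1e_1^\top U)$. Its top eigenspace consists of the pairs $(e_1q^\top,e_1q^\top)$, $q\in\mathbb R^k$. Take the unit vector $q$ along the first row of $U_0+V_0$. Since the $A_i$ are symmetric, the subspace $\{(uq^\top,uq^\top)\}$ is invariant, and on it $u$ follows the width-one flow at half speed. The same argument gives part 2.

Finally, gradient descent with vanishing step approximates the flow on bounded time intervals. It thus enters any neighborhood of the flow's limit, and Lemma 4 gives part 3. ∎

### A.1 A machine driven by discrepant learning rates

**Lemma 1.** *From $(\mathsf w,p)$ one can compute in time $\mathrm{poly}(p)$ a circuit of size $O(p)$ for a map $P$ with $d,l=O(1)$. If the machine halts within $2^p$ steps, then $P$ is $\Lambda$-stable for $\Lambda=2^{2^{Cp}}$, where $C$ depends only on the machine. Every zero of $P$ in the terminal set has $v_1=\sigma$ and $\|v\|\le3/2$.*

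**Proof.** By increasing $p$ we may assume that it exceeds any constant depending on the machine. Write $A\lesssim B$ for $A\le2^{O(p)}B$, and set

$$\varepsilon=2^{-4^p},\qquad \alpha=2^{8p},\qquad M=2^{p+1},\qquad \Delta=\frac1{4M},\qquad \nu=\varepsilon^{20}.$$

**Step 1: a polynomial threshold.** The polynomial $\varphi(s)=(3s-s^3)/2$ maps $[-2,2]$ into $[-1,1]$ and preserves signs on $[-\frac54,\frac54]$. It satisfies

$$1-\varphi(s)^2=(1-s^2)^2(1-s^2/4).$$

Let $H=(1+\varphi^{\circ6p})/2$, where $\varphi^{\circ 6p}$ is the $6p$-fold composition. On $[-2,2]$ we have $0\le H\le1$ and $|H'|\lesssim1$. For $\Delta\le|s|\le\frac54$ we have $|1-s^2|\le1-\Delta^2$, and therefore

$$|H(s)-\mathbf 1_{s>0}|\le|1-s^2|^{2^{6p}}\le\nu\,|1-s^2|\le\nu. \tag{2}$$

**Step 2: one step of the machine.** View the tape as a left stack and a right stack, with the scanned symbol on top of the right one. Encode a stack $(s_1,s_2,\dots)$ by $\mu=\sum_i3s_i4^{-i}$. Then $\frac12\le|\mu|\le1$, and the top symbol is $\operatorname{sign}\mu$. Pushing $s$ is the map $\mu\mapsto(\mu+3s)/4$, and popping $s$ is $\mu\mapsto4\mu-3s$.

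A *register* $a$ has one scalar coordinate $a_*$, with basis vector $e_*$, followed by one block $a_q\in\mathbb R^3$ for each non-halting state $q$. The *raw code* of a configuration in state $q$ has $a_q=(1,\mu_L,\mu_R)$ and zeros elsewhere. A halted configuration has raw code $e_*$ if it accepts and $-e_*$ otherwise, and is its own successor. Raw codes have norm in $[1,\sqrt3]$. A *code* is a raw code scaled to unit length.

Given $q$ and the top symbols $s,s'$ of the two stacks, the next raw code is a linear function $B_{q,s,s'}$ of $(1,\mu_L,\mu_R)$, with dyadic coefficients. Define

$$\Phi(a)=a_*e_*+\sum_q\sum_{s,s'=\pm1}H(s\,a_{q,2})\,H(s'a_{q,3})\,B_{q,s,s'}\,a_q .$$

Let $c$ be a code with successor $c^+$. If $\|a-\beta c\|\le\eta\le\frac1{16}$ with $\beta\in[\frac12,1]$, then

$$\|\Phi(a)-\beta'c^+\|\lesssim\eta+\nu\quad\text{for some }\beta'\in[\tfrac14,2]. \tag{3}$$

Indeed, the parts of $a$ that vanish in $c$ contribute $O(\eta)$. In the active block, if there is one, the two tested coordinates have the correct signs and magnitudes in $[\frac1{16},\frac54]$. So (2) selects the correct linear map.

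**Step 3: the loss.** The variables are two registers $a,b$ and a clock $\theta$. Let $\kappa(\theta)=T_M(1-2\theta)$, where the Chebyshev polynomial $T_M$ is the $(p+1)$-fold composition of $s\mapsto2s^2-1$. Define the switches

$$\chi_\pm=H\Big(\frac{\pm2\kappa-1}4\Big)H(1-2\theta),\qquad \chi_0=H\Big(\frac1{16}-\kappa^2\Big)H(1-2\theta),$$

and the energy

$$2E=\chi_+^2\|b-\varepsilon\Phi(a)\|^2+\chi_-^2\|a-\varepsilon\Phi(b)\|^2+\chi_0^2(\|a\|^2-1)^2+\chi_0^2(\|b\|^2-1)^2 .$$

Let $a^0$ be half the raw code of the initial configuration. Use the coordinates $v=(\varepsilon(a-a^0),\,\varepsilon b,\,\theta)$, whose first entry is $z=\varepsilon a_*$. Set

$$F(v)=\tfrac12(\theta-1)^2+\alpha\varepsilon^2E+\tfrac12\varepsilon^2(z^2-1)^2. \tag{4}$$

This is $\frac12\|P\|^2$ for a map $P$ with $O(1)$ components. The constants $\varepsilon^{\pm1}$ are obtained by $2p$ squarings, and $a^0$ and $\sqrt\alpha$ by $O(p)$ operations. So $P$ has a circuit of size $O(p)$.

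One gate turns a bound $K\ge3$ on values and gradients into at most $2K^2$. Hence (S1) holds with $\Lambda=2^{2^{Cp}}$ for large $C$, and we may assume $\Lambda\ge\varepsilon^{-3}$.

**Step 4: the clock.** Consider a perturbed trajectory for $t\le1$, for as long as it stays in the box

$$\|a\|\le2,\qquad \|b\|\le2,\qquad -\varepsilon\le\theta\le1+\varepsilon.$$

There $E$, $\Phi$, $\kappa$ and their first derivatives in $(a,b,\theta)$ are $\lesssim1$. Comparing with $\bar\theta(t)=1-e^{-t}$ gives $|\theta-\bar\theta|\lesssim\varepsilon^2$. The registers start within $\varepsilon^2$ of $(a^0,0)$ and satisfy

$$(\dot a,\dot b)=-\alpha\nabla_{a,b}E+\delta(t),\qquad \int\|\delta\|\,dt\lesssim\varepsilon^2. \tag{5}$$

Here $\delta$ collects the perturbation and the force from the last term of (4).

Write $\bar\kappa=\kappa(\bar\theta)=\cos\psi$, where $\psi=M\arccos(1-2\bar\theta)$ increases from $0$. Cut time at the instants where $|\bar\kappa|=\frac38$. The pieces alternate between *write stage $j$*, which contains $\psi=j\pi$, and *normalization stage $j$*, which contains $\psi=(j+\frac12)\pi$.

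Write stage $2^p$ contains $\bar\theta=\frac12$. Let $t_*<1$ be its end. Before this stage $1-2\bar\theta\ge2\Delta$, and at $t_*$ we have $1-2\bar\theta\le-2\Delta$.

The *active* switch $\chi$ is $\chi_+$ in even write stages, $\chi_-$ in odd write stages, and $\chi_0$ in normalization stages. By (2), the other two switches are at most $\nu$, and we absorb their terms into $\delta$.

In each stage before the last, $\chi^2\ge\frac12$ while $|\bar\kappa|\ge\frac34$ (write) or $|\bar\kappa|\le\frac18$ (normalization). On that part $\bar\kappa$ varies by at least $\frac14$, and its speed is at most $2M^2$. So over each such stage

$$\int\alpha\chi^2\,dt\ge\frac{\alpha}{16M^2}=2^{6p-6}. \tag{6}$$

**Step 5: writing and normalizing.** Consider an even write stage; odd ones are symmetric. Put $\zeta=b-\varepsilon\Phi(a)$. Up to remainders whose integrals are $\lesssim\varepsilon^2$, equation (5) gives

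$$\dot b=-\alpha\chi^2\zeta,\qquad \dot a=\varepsilon\alpha\chi^2D\Phi^\top\zeta,\qquad \dot\zeta=-\alpha\chi^2(I+\varepsilon^2D\Phi\,D\Phi^\top)\zeta .$$

Thus $\|\zeta\|$ decreases at speed at least $\alpha\chi^2\|\zeta\|$, up to such a remainder. It follows that $\int\alpha\chi^2\|\zeta\|\,dt\lesssim1$. Hence $a$ moves by $\lesssim\varepsilon$, and $\|b\|$ increases by $\lesssim\varepsilon$. When (6) holds, the stage ends with $\|\zeta\|\lesssim\varepsilon^2$. If it began with $\|a-\beta c\|\le\eta\le\sqrt\varepsilon$, then by (3) it ends with

$$\|b/\varepsilon-\beta'c^+\|\lesssim\eta+\varepsilon. \tag{7}$$

In the following normalization stage, each register $w\in\{a,b\}$ obeys

$$\dot w=2\alpha\chi^2(1-\|w\|^2)w+\delta_w,$$

where $\delta_w$ is its part of $\delta$. The drift is radial and moves $R=\|w\|$ toward $1$. Initially $\varepsilon/5\le R\le1.01$, so $\varepsilon/8\le R\le1.02$ throughout. The direction of $w$ therefore changes by at most $\int\|\delta\|/R\,dt\lesssim\varepsilon$.

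For the length, put $\lambda=|\log R|\le4^p$. Since $|1-R^2|\ge\min(\lambda,\frac12)\ge\lambda/(2\cdot4^p)$, almost everywhere

$$\dot\lambda\le-4^{-p}\alpha\chi^2\lambda+8\|\delta\|/\varepsilon .$$

By (6), both registers end the stage with $\lambda\lesssim\varepsilon$.

Let $\eta_j$ be the distance, at the start of write stage $j$, from its source register to the code of the $j$-th configuration. For $j=0$ use the distance to $a^0$, which is $\beta$ times that code for some $\beta\in[\frac12,1]$. We have shown

$$\eta_0\le\varepsilon^2,\qquad \eta_{j+1}\le2^{O(p)}(\eta_j+\varepsilon),$$

with a constant independent of $j$. By induction, $\eta_j\le2^{O(p2^p)}\varepsilon\le\sqrt\varepsilon$ for all $j\le2^p$. These estimates keep the trajectory strictly inside the box, so they hold up to $t_*$.

The last write stage has source $a$, and the machine has halted by then. The bounds on the movement of $a$ and on $\|b\|$ did not use (6). Therefore

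$$\|a(t_*)-\sigma e_*\|\le2\sqrt\varepsilon,\qquad \|b(t_*)\|\le1.1. \tag{8}$$

**Step 6: the terminal set.** Define

$$\Omega=\Big\{\tfrac{1+\Delta}2\le\theta\le1+\varepsilon,\quad \|b\|\le2,\quad \|a-a_*e_*\|\le2,\quad \tfrac\varepsilon4\le\sigma z\le\tfrac32\Big\}.$$

On $\Omega$, (2) bounds every switch by $5\nu|1-\theta|$. Also $|a_*|\le2/\varepsilon$, and $\Phi$ is affine in $a_*$. Consequently each component of $P$ that comes from $E$ is $\lesssim\varepsilon^{-1}\nu|1-\theta|$, and its gradient in $v$ is $\lesssim\varepsilon^{-1}$. So on $\Omega$,

$$\alpha\varepsilon^2E\le\varepsilon^{10}(1-\theta)^2,\qquad \|\nabla_v(\alpha\varepsilon^2E)\|\le\varepsilon^{10}|1-\theta|. \tag{9}$$

Let $F_0$ be the sum of the other two terms of (4). On $\Omega$,

$$\|\nabla F_0\|^2=(\theta-1)^2+4\varepsilon^4z^2(z^2-1)^2\ge\varepsilon^4F_0/2 .$$

Together with (9), this gives $\|\nabla F\|\ge\frac12\|\nabla F_0\|\ge\varepsilon^3\|P\|$, which implies (S2).

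Now follow the trajectory after $t_*$, while it remains in $\Omega$. By (9), the drift moves $\theta$ toward $1$ at speed at least $|1-\theta|/2$. Hence

$$\theta(t_*)-\varepsilon^3\le\theta\le1+\varepsilon^3,\qquad \int|1-\theta|\,dt\le2.$$

The drift $2\varepsilon^2z(1-z^2)$ moves $\sigma z$ toward $1$. All remaining forces on the register coordinates of $v$ have total integral at most $2\varepsilon^3$. By (8), the ball of radius $\varepsilon/2$ about $v(t)$ stays in $\Omega$. Since $\|v\|\le2$ on both the box and $\Omega$, (S3) follows.

A zero of $P$ in $\Omega$ has $\theta=1$ and $z=\sigma$, and its other coordinates are $O(\varepsilon)$. ∎

### A.2 Generating the discrepancy with bounded measurements

**Lemma 2.** *Given a circuit of size $N_0$ for $P$, with $l\ge2$ outputs, and a bound on $\log\log\Lambda$, one can compute an instance of (1) with $n,m=O(N_0+l^2+\log\log\Lambda)$ in time $\mathrm{poly}(n)$. Its data have the form stated in Theorem 1, with $A_1=e_1e_1^\top$.*

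*Suppose $P$ is $\Lambda$-stable with terminal set $\Omega$. Let $u(t)$ be a width-one trajectory with $e^{-2t}u(t)\to e_1$ as $t\to-\infty$. Then $u(t)$ converges to a zero-loss point $(1,\hat v,\hat u')$ with $\hat v\in\Omega$, $P(\hat v)=0$ and $\|\hat u'\|\le\frac1{16}$.*

**Proof.**

**Step 1: the measurements.** The coordinates are $u=(h,v,\xi_0,\dots,\xi_L,g_1,\dots,g_N)$. Write $\xi=\xi_L$. The first group of residuals, collected in a vector $r$, is

$$h^2-1,\qquad h\xi_0-\tfrac1{64}h^2,\qquad h\xi_i-\xi_{i-1}^2\ \ (1\le i\le L),\qquad hg_j-Q_j\ \ (1\le j\le N).$$

For $j\le d$ we take $Q_j=\xi v_j/16$. For $j>d$, $Q_j$ is a quadratic form in $(\xi,g_1,\dots,g_{j-1})$ with at most two monomials, chosen as follows.

Represent each value of the circuit by a pair of $g$-variables, a numerator and a scale. Each expression in the table defines one new variable.

| Value | Numerator | Scale |
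|---|---|---|
| input $v_j$ | $\xi g_j$ | $\xi^2/16$ |
| constant $\frac12$ | $\xi^2/2$ | $\xi^2$ |
| product of $(g,s)$ and $(g',s')$ | $gg'$ | $ss'$ |
| sum or difference | $gs'\pm g's$ | $ss'$ |

Next multiply each output numerator by the scales of all other outputs, one at a time. This gives distinct variables $g_{o(1)},\dots,g_{o(l)}$ with a common scale, and $N=O(N_0+l^2)$. The second group of residuals is

$$S_j=\xi\,g_{o(j)},\qquad 1\le j\le l .$$

Each residual is a quadratic form with at most three monomials, minus a label that is zero except for the first. So $f=\frac12\|r\|^2+\frac12\|S\|^2$ has the required form.

Let $x=(h,\xi_0,\dots,\xi_L,g)$. For each $v$, the system $r=0$ has a unique solution $x^\circ(v)$ with $h>0$. It has $h=1$ and $\xi_i=64^{-2^i}$. The scales there do not depend on $v$, and each multiplication at most doubles the largest absolute logarithm of a scale. Hence

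$$S(x^\circ(v))=\omega P(v),\qquad 0<\omega\le1,\qquad \log(1/\omega)\le2^{L+O(N)}. \tag{10}$$

Set $\rho_i=\frac12\,16^{-2^i}$, so that $\rho_0=\frac1{32}$ and $\rho_i=2\rho_{i-1}^2$. Put $\rho=\rho_L$. Choose $L=O(\log N+\log\log\Lambda)$ such that

$$\rho\le(\Lambda\,2^{L+N})^{-C_1}$$

for a large absolute constant $C_1$. All smallness claims about $\rho$ below follow from this choice.

**Step 2: an invariant region.** Consider the region

$$0<h\le1.01,\qquad |\xi_i|\le\rho_ih,\qquad \|g\|\le\rho h,\qquad \|v\|\le4h. \tag{11}$$

The trajectory is in its interior for very negative $t$. In (11), the residual of $\xi_i$ is at most $\frac32\rho_ih^2$ in absolute value, and

$$\|Q\|\le\tfrac13\rho h^2,\qquad \|hg-Q\|\le\tfrac43\rho h^2,\qquad \|S\|\le\rho^2h^2.$$

Differentiating $f$ gives

$$|\dot h-2h(1-h^2)|\le\frac{h^3}{300},\quad |\dot\xi_i+h^2\xi_i|\le0.9\rho_ih^3,\quad \|\dot g+h^2g\|\le0.9\rho h^3,\quad \|\dot v\|\le\frac{\rho^2h^3}8. \tag{12}$$

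In the second bound, the residual of $\xi_i$ contributes at most $\frac12\rho_ih^3$ besides $-h^2\xi_i$. Later residuals contribute at most $3\rho_i\rho_{i+1}h^3$ if $i<L$, and $(\frac13+O(N\rho))\rho h^3$ if $i=L$. In the third bound, the remainder is $hQ+O(N\rho^2h^3)$.

By (12), $\dot h<0$ at $h=1.01$, and $\dot h\ge-h^3/20$ throughout (11). On the face $|\xi_i|=\rho_ih$,

$$\tfrac d{dt}|\xi_i|\le-0.1\rho_ih^3<\rho_i\dot h.$$

The same holds on the face $\|g\|=\rho h$. So the trajectory can leave (11) only through the constraint on $v$.

While $h\le0.8$ we have $\dot h\ge h/2$ and $\|\dot v\|\le\rho^2\dot h$, hence $\|v\|\le\rho^2h$. Thus $h$ reaches $0.8$. Shift time so that this happens at $t=0$. From then on, as long as $\|v\|\le3$, the point $x$ stays in the convex set

$$\mathcal K=\{0.8\le h\le1.01,\ \ |\xi_i|\le\rho_ih,\ \ \|g\|\le\rho h\}.$$

For $\|v\|\le3$ this set also contains $x^\circ(v)$. Indeed, its first $d$ $g$-coordinates have norm at most $3\rho/16$, and by induction each later one is at most $2\rho^2$ in absolute value.

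**Step 3: eliminating the fast variables.** Let $x\in\mathcal K$ and $\|v\|\le3$. The Jacobian $J=\partial_xr$ is $\operatorname{diag}(2h,h,\dots,h)$ plus four terms:

- the rest of the column of $h$, of norm at most $0.08h$;
- the entries $-2\xi_{i-1}$, of norm at most $h/16$;
- the column $-v/16$, of norm at most $h/4$;
- a remainder of norm $O(N\rho)$.

Hence $\frac12(J+J^\top)\succeq\frac13I$. By convexity of $\mathcal K$,

$$\|J^{-1}\|\le3,\qquad \|x-x^\circ(v)\|\le3\|r\|.$$

Put $Z=-J^{-1}\partial_vr$ and $W=(\partial_xS)Z$. Then $\|Z\|\le\rho$ and $\|\partial_xS\|\le3\rho$. The matrices $J$, $\partial_vr$ and $\partial_xS$ are $O(N+L)$-Lipschitz in $x$, so $S$ and $W$ are $O((N+L)\rho)$-Lipschitz in $x$. At $x^\circ(v)$ we have $Z=Dx^\circ(v)$, so $W=\omega DP(v)$ there by (10). With $\bar\rho=O((N+L)\rho)$, it follows that

$$\|S-\omega P(v)\|+\|W-\omega DP(v)\|\le\bar\rho\,\|r\|. \tag{13}$$

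The flow is $\dot v=-(\partial_vr)^\top r$ and $\dot x=-J^\top r-(\partial_xS)^\top S$. Multiplying the second equation by $Z^\top$ gives the exact identity

$$\dot v=-W^\top S-Z^\top\dot x. \tag{14}$$

The second equation also gives $\|\dot x\|\ge\frac13\|r\|-3\rho\|S\|$. Therefore

$$\|r\|\ge\|S\|\quad\Longrightarrow\quad\|\nabla f\|\ge\tfrac14\sqrt f. \tag{15}$$

**Step 4: the fast variables settle.** If $\|r\|<\|S\|$, then (13) and (S1) give $\|S\|\le2\omega\Lambda$, so $f\le4\omega^2\Lambda^2$. By (15), we thus have $\dot f\le-f/16$ until the first time $t_0\ge0$ at which $f\le4\omega^2\Lambda^2$.

Since $f\le\frac12$, this time satisfies $t_0\le32\log(1/\omega)$. By (10) and (12), on $[0,t_0]$,

$$\|v\|\le\rho^2(1+t_0)\le\frac1{2\Lambda}. \tag{16}$$

**Step 5: the slow variables follow $F$.** After $t_0$, the loss bound gives $\|r\|,\|S\|\le3\omega\Lambda$. By (13) and (S1),

$$\|W^\top S-\omega^2\nabla F(v)\|\le4\omega\Lambda\bar\rho\,\|r\|\le12\omega^2\Lambda^2\bar\rho. \tag{17}$$

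Use the slow time $\tau=\omega^2(t-t_0)\in[0,T]$, with $T=1+320\Lambda^3$. The energy identity gives $\int\|\dot x\|^2dt\le4\omega^2\Lambda^2$. By Cauchy–Schwarz, $\int\|\dot x\|\,dt\le2\Lambda\sqrt T$ on this interval. Now (14) and (17) yield

$$\int\Big\|\frac{dv}{d\tau}+\nabla F(v)\Big\|\,d\tau\le12\Lambda^2\bar\rho\,T+2\rho\Lambda\sqrt T\le\frac1{2\Lambda}.$$

Together with (16), this shows that $v$ is a perturbed trajectory for as long as $\|v\|\le3$. By (S3) it satisfies $\|v\|\le2$, so the argument covers all of $[0,T]$. For $\tau\in[1,T]$, the ball of radius $1/\Lambda$ about $v$ lies in $\Omega$.

**Step 6: convergence.** Suppose $t\ge t_0$, $v\in\Omega$ and $\|v\|\le3$. If $\|r\|\le\|S\|$, then (14), (17), (S2) and (13) give

$$2\|\nabla f\|\ge\|W^\top S\|\ge\omega\|S\|\Big(\frac{1-\bar\rho}\Lambda-4\Lambda\bar\rho\Big)\ge\frac{\omega\sqrt f}{2\Lambda}.$$

With (15), we obtain $\|\nabla f\|\ge\omega\sqrt f/(4\Lambda)$ in both cases. So $\sqrt f$ decays at rate at least $1/(32\Lambda^2)$ in slow time, and

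$$\|\dot u\|\le-\frac{8\Lambda}{\omega}\,\frac d{dt}\sqrt f.$$

After $\tau=T$, and while $v$ stays within $1/\Lambda$ of its value at $\tau=T$, the length of the trajectory is therefore at most

$$16\Lambda^2e^{-(T-1)/(32\Lambda^2)}=16\Lambda^2e^{-10\Lambda}<1/\Lambda .$$

So $v$ never leaves that ball, $u$ converges, and $f\to0$. At the limit $x=x^\circ(\hat v)$, which gives $h=1$ and $\|\hat u'\|\le\frac1{16}$. Finally, (10) gives $P(\hat v)=0$. ∎

### A.3 Passing to vanishing initialization

The next lemma is a version of the first-phase analysis of Li, Luo and Lyu [6].

**Lemma 3.** *Consider $\dot\Theta=\Gamma\Theta+\mathcal N(\Theta)$, where $\mathcal N$ is a homogeneous cubic and $\Gamma$ is symmetric with top eigenvalue $\lambda>0$. Let $\Pi$ project onto the top eigenspace, and suppose $\Pi\Theta_0\ne0$.*

*There is a unique solution $\Theta$ with $e^{-\lambda t}\Theta(t)\to\Pi\Theta_0$ as $t\to-\infty$. It lies in every invariant linear subspace that contains $\Pi\Theta_0$. If $\Theta_\gamma$ starts at $\gamma\Theta_0$ and $t_\gamma=\lambda^{-1}\log(1/\gamma)$, then $\Theta_\gamma(t_\gamma+t)\to\Theta(t)$ as $\gamma\to0$, at every time where $\Theta$ is defined.*

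**Proof.** Let $G(t)=e^{-(\lambda-\Gamma)t}$. For $t\ge0$ it has norm at most $1$, and it tends to $\Pi$ as $t\to\infty$. The function $Y_\gamma(t)=e^{-\lambda t}\Theta_\gamma(t_\gamma+t)$ satisfies

$$Y_\gamma(t)=G(t+t_\gamma)\Theta_0+\int_{-t_\gamma}^tG(t-s)\,e^{2\lambda s}\mathcal N(Y_\gamma(s))\,ds .$$

Likewise, $\Theta$ is a solution with the stated asymptotics exactly when $Y=e^{-\lambda t}\Theta$ is bounded near $-\infty$ and satisfies

$$Y(t)=\Pi\Theta_0+\int_{-\infty}^tG(t-s)\,e^{2\lambda s}\mathcal N(Y(s))\,ds .$$

Let $K$ be a Lipschitz constant of $\mathcal N$ on the ball of radius $2\|\Theta_0\|$. Choose $t_1$ with $Ke^{2\lambda t_1}\le\lambda$. For $t\le t_1$, both right-hand sides are $\frac12$-contractions of the set of continuous functions bounded by $2\|\Theta_0\|$. This gives existence and uniqueness. The Picard iterates from $\Pi\Theta_0$ stay in any invariant subspace that contains it.

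The function $D(t)=\limsup_{\gamma\to0}\|Y_\gamma(t)-Y(t)\|$ is bounded on $t\le t_1$. By the reverse Fatou lemma, $\sup D\le\frac12\sup D$, so $D=0$. Continuous dependence on initial conditions extends the convergence to later times. ∎

The last lemma is a standard consequence of the Łojasiewicz inequality; see [21].

**Lemma 4.** *Let $f\ge0$ be a polynomial with $f(\widehat\Theta)=0$, and let $\eta>0$. Gradient flow started close enough to $\widehat\Theta$ converges to a zero of $f$ within distance $\eta$ of $\widehat\Theta$. The same holds for gradient descent, uniformly over sufficiently small step sizes.*

**Proof.** The Łojasiewicz inequality states that $\|\nabla f\|\ge cf^\beta$ on some ball about $\widehat\Theta$, for some $c>0$ and $\beta\in(0,1)$. Take its radius below $\eta$. While the flow stays in the ball, its length is at most

$$\frac{f(\Theta(0))^{1-\beta}}{c(1-\beta)}.$$

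A sufficiently small descent step of size $s$ lowers $f$ by at least $\frac s2\|\nabla f\|^2$. By concavity of $t\mapsto t^{1-\beta}$, the length of the discrete path is at most twice the same bound. A path that starts close enough to $\widehat\Theta$ thus stays in the ball and converges to a critical point. The inequality forces $f=0$ there. ∎

## Appendix B. Proof of Corollary 2

After a block encoding of its input, every language in EXP is decided by a machine of our type within $2^p$ steps, where $p$ is polynomial in the input length. Theorem 1 is then a many-one reduction to the prediction problem. This proves EXP-hardness and part (b).

For (a), the time hierarchy theorem [22] gives a language that is decidable in time $O(8^j)$ on inputs of length $j$, but not in time $O(2^j)$. Conversion to one tape and two symbols costs at most a quadratic overhead. So we can take $p=O(j)$, which gives $n\le Cj$ for a constant $C$. A predictor with running time $O(2^{n/C})$ would decide the language in time $O(2^j)$, a contradiction.

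For (c), first-order sentences over the reals with bounded degree and a bounded number of quantifier blocks can be decided in polynomial space [23]. Apply this to the sentence "the defined set contains a matrix $X$ with $X_{12}>0$". Under the hypothesis, it is true exactly when $\widehat X_{12}=1$. The prediction problem is then solvable in polynomial space, and (b) gives PSPACE = EXP. ∎
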